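# Aspirational Exposure under Monopoly and Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Aspiration-Weighted Luce Model of Ye (2026a), displaying products that a follower cannot afford weakens influence over her. We ask how much of this content is supplied when influencers compete for the same followers. Followers have different budgets and a common influence strength $\alpha$. Each influencer holds a fixed share of attention and earns a proportional commission on the purchases she prompts. Suppose there are $n$ products, each the most expensive affordable one for some followers. Then the game has exactly one pure-strategy equilibrium for every vector of attention shares. A follower who can afford $k$ products finds a choice attempt feasible with probability of order $(1-\alpha a_1)^{(n-k)/n}$, where $a_1$ is the largest attention share. As $\alpha\to1$, exposure therefore becomes almost entirely unaffordable to all but the richest followers if and only if $a_1\to1$. For a single influencer, we solve the problem for every budget distribution on a bounded product line, and we derive a square-root law for a continuum of prices.

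## 1. Introduction

Does competition for followers push influencers toward products their audience cannot buy? In the Aspiration-Weighted Luce Model (AWLM) of Ye (2026a), a follower who tries to imitate an unaffordable purchase discards the attempt and tries again. Such content has no halo effect and only dampens influence. We show that it can nevertheless fill almost the whole of an equilibrium feed, and that this depends on how concentrated attention is.

The mechanism is screening. A cheap display sells to poor followers, but it also diverts rich followers from expensive purchases. An expensive display loses few poor followers when influence is strong, because most of them draw from the feed again. A single influencer therefore shows each price much more often than the prices below it, and each follower tends to buy near the top of her budget. A competitor ignores the sales she diverts from others, so she fills the cheap end of the feed.

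We establish three sets of results. All assume that feasible sets are determined by budgets, that followers share an influence strength $\alpha$, and that commissions are proportional to price. The first two concern a finite product line in which every product is the most expensive affordable one for some followers.

First, there is a unique pure-strategy equilibrium for any number of influencers and any attention shares (Theorem 1). This holds although payoffs need not be concave in exposure. All influencers start from the same cheap products, and larger ones continue further up the price range. Concentrating attention, in a sense defined below, weakly lowers every follower's feasible share.

Second, a single index, $1-\alpha a_1$, determines the probability that an attempt is feasible, up to constants that depend only on prices and budgets (Theorem 2). Near $\alpha=1$, rivals with any fixed total share of attention keep all feasible shares away from zero.

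Third, we solve the single-influencer problem exactly, with no regularity assumption on budgets (Theorem 3). With an interval of prices and a budget density $f$, feasible shares vanish as powers of $1-\alpha$, with exponents given by the integral of $\sqrt f$ (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the game. Section 4 characterizes equilibrium, Section 5 treats a single influencer, and Section 6 concludes.

## 2. Related Literature

**Stochastic Choice and Social Influence.** Chambers, Cuhadaroglu and Masatlioglu (2023) study influence among agents with a common menu. Ye (2026a) lets the influencer use a larger menu. The choice rule, its sampling interpretation and aspirational dampening are hers, and exposure is exogenous in that paper.

A revision (Ye, 2026b, Section 7) takes up one influencer's optimal display for an audience with different menus, with a cost of delay. We have seen only the description of that section given earlier in the revision. We claim no priority for posing the single-influencer problem, and our Section 5 may overlap with hers. The description mentions no competition, and we know of no earlier analysis of the game studied here.

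**Price Dispersion.** Salop (1977) showed that a monopolist can use dispersed prices to sort consumers. Lobel (2020) computes optimal price paths for consumers who buy at the first acceptable price. Chen, Hu and Wu (2023) and Dilmé and Garrett (2025) study randomized discounts over time.

In Butters (1977), McAfee (1994) and Armstrong and Vickers (2022), competing sellers reach consumers who take the cheapest offer they see. Our equilibrium resembles McAfee's, in which sellers with greater reach extend to higher prices. AWLM followers never compare offers, however, so undercutting plays no role here.

**Methods.** Payoffs have the ratio form of a Tullock (1980) contest, but the value of winning depends on which display wins. The logarithmic substitution in Lemma 1 is standard in geometric programming and wireless power control (Chiang et al., 2007). The largest-ratio comparison in Theorem 1 adapts the classical gross-substitutes argument (Arrow, Block and Hurwicz, 1959). Lemma 3 is a version of the classical recovery of a distribution from its truncated means (see Azéma and Yor, 1979). The functional $(\int\sqrt f)^2$ also appears in optimal quantization (Graf and Luschgy, 2000).

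## 3. The Model

### 3.1 Followers

Products are identified with their prices. These form a set $T\subset(0,\infty)$ such that $T\cup\{0\}$ is compact. A follower with budget $b$ has a feasible set $S_b$, consisting of an outside option and the products priced at most $b$. An exposure is a probability distribution $q$ on $T$, and the follower's *feasible share* is $Q(b)=q((0,b])$.

Choice follows Ye's sampling procedure with $\alpha\in(0,1)$. On each attempt, the follower draws from $q$ with probability $\alpha$ and otherwise from her idiosyncratic distribution $p_0(\cdot\mid S_b)$. She takes the first feasible draw. An attempt succeeds with probability

$$G(b)=1-\alpha+\alpha Q(b),$$

which we call her *completion rate*. For finite $T$ and a Luce rule $p_0$, this is the AWLM:

$$p(x\mid S_b;q)=\frac{(1-\alpha)p_0(x\mid S_b)+\alpha q(x)}{G(b)},\qquad x\in S_b.$$

The probability that her final choice comes from imitation is the effective weight $\beta(b)=1-(1-\alpha)/G(b)$.

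### 3.2 Influencers

There are $N\ge1$ influencers with attention shares $a_1\ge\dots\ge a_N>0$ summing to one. We call influencer 1 the *leader*. Influencer $i$ chooses a measure $q^i$ on $T$ of total mass $a_i$, and followers see $q=\sum_iq^i$.

An influencer earns a commission when the accepted draw is one of her displays. The expected spending that she prompts from a follower with budget $b$ is

$$s^i(b)=\frac{\alpha\int_{(0,b]}t\,dq^i(t)}{G(b)}. \tag{1}$$

Her payoff is the average of $s^i(b)$ over followers. An *equilibrium* is a pure-strategy Nash equilibrium. Since $p_0$ does not enter (1), the results hold for all idiosyncratic preferences.

**Other failure rules.** Ye also allows a follower to retry with probability $r$ after an infeasible draw, and otherwise to revert to $p_0$. The denominator in (1) is then $1-\alpha r+\alpha rQ(b)$. For $r>0$, this is our game with $\alpha r$ in place of $\alpha$ and rescaled payoffs. For $r=0$, payoffs are linear and displaying one product is optimal. Screening thus comes from retrying.

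## 4. Characterization

In this section $T=\{t_1<\dots<t_n\}$ with $n\ge2$. Let $w_k$ be the fraction of followers whose most expensive affordable product is $t_k$, and assume $w_k>0$ for every $k$. Put $t_0=0$ and $d_k=t_k-t_{k-1}$.

Write $q^i_k$ for the mass that $i$ puts on $t_k$, and $Q^i_k=\sum_{l\le k}q^i_l$. Write $Q_k$, $G_k$ and $s^i_k$ for the values of $Q$, $G$ and $s^i$ at $t_k$. Thus $G_0=1-\alpha$ and $G_n=1$.

The derivative of $i$'s payoff with respect to $q^i_j$ is $\alpha\psi^i_j$, where

$$\psi^i_j=\sum_{k\ge j}\frac{w_k(t_j-s^i_k)}{G_k}.$$

Every equilibrium therefore satisfies

$$q^i_j>0\quad\Longrightarrow\quad\psi^i_j=\max_l\psi^i_l. \tag{2}$$

For $k<n$, adjacent marginal returns differ by

$$\psi^i_k-\psi^i_{k+1}=\frac{w_k(t_k-s^i_k)}{G_k}-d_{k+1}\sum_{l>k}\frac{w_l}{G_l}. \tag{3}$$

The first term is the gain from reaching class $k$. The second is the loss from selling a cheaper product to richer classes.

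### 4.1 Existence and nesting

**Lemma 1 (Concavity in log completion rates).** *Each influencer has a unique best response to every profile of her rivals, and an equilibrium exists.*

*Proof.* Let $q^{-i}=q-q^i$. Summation by parts gives

$$t_k-s^i_k=\frac{\sum_{l\le k}d_lG_{l-1}+\alpha\sum_{l\le k}t_lq^{-i}_l}{G_k}. \tag{4}$$

Given $q^{-i}$, parametrize $i$'s strategy by $g_k=\log G_k$ for $0<k<n$, with $g_0$ and $g_n$ fixed. The constraints $q^i_k\ge0$ become

$$e^{g_{k-1}-g_k}+\alpha q^{-i}_ke^{-g_k}\le1,\qquad k=1,\dots,n,$$

and these define a convex set.

By (4), the payoff is a constant minus a nonnegative combination of exponentials of affine functions of $g$. The combination includes $w_kd_1G_0e^{-g_k}$ for each $k$, so the payoff is strictly concave in $g$. The best response is therefore unique. It is continuous in $q^{-i}$ by the maximum theorem, and Brouwer's theorem gives an equilibrium. ∎

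**Lemma 2 (Nested displays).** *In every equilibrium, $Q^i_k=\min\{a_i,Q^1_k\}$ for all $i$ and $k$. In particular, the leader displays every product that anyone displays.*

*Proof.* Suppose $q^i\ne q^h$. Let $j$ be the first index at which they differ, and label the two so that $q^i_j>q^h_j$.

Suppose $h$ displays a product above $t_j$, and let $m>j$ be the first such index. Then $s^i_k>s^h_k$ for $j\le k<m$. Summing (3) over these $k$ gives

$$\psi^i_j-\psi^i_m<\psi^h_j-\psi^h_m.$$

By (2), the left side is nonnegative and the right side is nonpositive, a contradiction.

Hence $a_h=Q^h_j<Q^i_j\le a_i$, and $Q^h_k=\min\{a_h,Q^i_k\}$ for all $k$. Apply this to the leader and each rival whose strategy differs from hers. Since $a_1$ is largest, the leader has the role of $i$. For a rival with the same strategy, the claim is immediate. ∎

### 4.2 Uniqueness and comparative statics

For $z\in[0,1]$, let $\chi(z)\in[0,a_1]$ be the unique solution of $\sum_i\min\{a_i,\chi\}=z$. Lemma 2 implies $Q^1_k=\chi(Q_k)$. For $z<1$, define

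$$\nu_a(z)=\#\{i:a_i>\chi(z)\}.$$

This is the number of influencers who still have attention left at quantile $z$ of the feed. It is nonincreasing in $z$, and $\chi'=1/\nu_a$ almost everywhere.

**Definition 1 (Concentration).** Shares $\hat a$ are *more concentrated* than shares $a$ if $\nu_{\hat a}\le\nu_a$ on $[0,1)$. The two vectors may have different lengths.

Influencer $h$ is counted in $\nu_a(z)$ exactly when $z<\sum_i\min\{a_i,a_h\}$. So concentration rises when the leader acquires a rival, and when the number of equal-sized influencers falls. Monopoly is the most concentrated structure.

**Theorem 1 (Unique equilibrium).** *Fix a finite product line with $w_k>0$ for all $k$.*

1. *For every $\alpha\in(0,1)$ and all attention shares, there is exactly one equilibrium.*
2. *If $\hat\alpha\ge\alpha$ and $\hat a$ is more concentrated than $a$, the equilibrium completion rates satisfy $\hat G_k\le G_k$ for all $k$. If also $\hat\alpha=\alpha$, then $\hat Q_k\le Q_k$ for all $k$.*

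*Proof.* We prove part 2 for arbitrary equilibria of the two games, and then deduce part 1.

*Step 1: The leader's sales depend only on completion rates.* For $y\in[0,1)$, put

$$\theta(y)=\frac1{\nu_a\big(\max\{0,\,1-(1-y)/\alpha\}\big)}.$$

This function is positive and nondecreasing, and the hypotheses give $\hat\theta\ge\theta$. Since $Q^1_k=\chi(Q_k)$, we have $\alpha(Q^1_k-Q^1_{l-1})=\int_{G_{l-1}}^{G_k}\theta(y)\,dy$. Hence

$$s^1_k=\frac{\alpha}{G_k}\sum_{l\le k}d_l(Q^1_k-Q^1_{l-1})=\sum_{l\le k}d_l\int_{G_{l-1}/G_k}^1\theta(vG_k)\,dv. \tag{5}$$

*Step 2: Compare incentives where the ratio is largest.* Suppose $\rho=\max_{0\le k\le n}\hat G_k/G_k>1$. The maximum is attained neither at $0$ nor at $n$. Let $\{j,\dots,m-1\}$ be a maximal block of consecutive indices attaining it, so that $1\le j<m\le n$.

Fix $k$ in this block. Then $\hat G_k>G_k$, and $\hat G_l/\hat G_k\le G_l/G_k$ for every $l$, strictly for $l=n$. Equation (5) gives $\hat s^1_k\ge s^1_k$. Also,

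$$\sum_{l>k}w_l\frac{\hat G_k}{\hat G_l}>\sum_{l>k}w_l\frac{G_k}{G_l}.$$

By (3), it follows that $\hat G_k(\hat\psi^1_k-\hat\psi^1_{k+1})<G_k(\psi^1_k-\psi^1_{k+1})$. Dividing by $G_k$ and summing over the block yields

$$\rho\,(\hat\psi^1_j-\hat\psi^1_m)<\psi^1_j-\psi^1_m. \tag{6}$$

*Step 3: The ends of the block are displayed.* Maximality of the block gives

$$\hat G_j=\rho G_j\ge\rho G_{j-1}>\hat G_{j-1},\qquad \rho G_m>\hat G_m\ge\hat G_{m-1}=\rho G_{m-1}.$$

So $t_j$ is displayed in the hatted equilibrium and $t_m$ in the other. By Lemma 2, the leader displays each of them. By (2), the left side of (6) is then nonnegative and the right side nonpositive. This contradiction proves part 2.

*Step 4: Uniqueness.* Apply part 2 in both directions to two equilibria of the same game. They have the same $G$, hence the same $Q$ and the same $Q^1=\chi(Q)$. By Lemma 2 they coincide. Existence is Lemma 1. ∎

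**Example 1 (Two products).** Let $T=\{1,2\}$ and $w_1=w_2=1/2$, with $N$ equal shares. Condition (2) fails when only one product is displayed. So (3) vanishes, which gives

$$G_1=1-\frac1N+\frac{1-\alpha}{NG_1}.$$

As $\alpha\to1$, the poor follower's feasible share tends to $1-1/N$. She can afford almost nothing that a monopolist shows, and about half of what two rivals show.

### 4.3 The size of aspirational exposure

The probability that an attempt does not imitate the leader is $1-\alpha a_1$. Up to constants, no other feature of the market structure affects completion rates.

**Theorem 2 (Completion rates).** *Fix a finite product line with $w_k>0$ for all $k$, and let $C=t_n/\min_k(w_kd_k)$. For every $\alpha$, $N$ and $a$, the equilibrium satisfies*

$$(2C)^{-n}\le\frac{G_k}{(1-\alpha a_1)^{(n-k)/n}}\le C^n,\qquad k=1,\dots,n.$$

*Proof.* Put $\varepsilon=1-\alpha a_1$ and $\eta=\varepsilon^{1/n}$, and note that $C\ge1$. Let

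$$R_k=G_k-\alpha Q^1_k=1-\alpha+\alpha\sum_{i>1}Q^i_k.$$

This sequence is nondecreasing, and $R_n=\varepsilon$.

*Step 1: Upper bound.* The leader can deviate to the strategy with $\alpha Q^1_k=\eta^{n-k}-\varepsilon$ for all $k$. Class $k$ then has completion rate at most $\eta^{n-k}$, while $\alpha q^1_k=(1-\eta)\eta^{n-k}$. So the leader earns at least $(1-\eta)t_k$ per follower of that class. In equilibrium, therefore,

$$\sum_kw_k(t_k-s^1_k)\le\eta t_n.$$

By (4), $t_k-s^1_k\ge d_kG_{k-1}/G_k>0$. Also $t_1-s^1_1=d_1R_1/G_1$. Hence

$$G_{k-1}\le C\eta\,G_k\quad\text{for all }k\ge1,\qquad R_1\le C\eta\,G_1. \tag{7}$$

Since $G_n=1$, we obtain $G_k\le(C\eta)^{n-k}$.

*Step 2: Lower bound.* Let $m\ge1$ be the first index with $R_m=\varepsilon$. If $m=1$, then (7) gives $G_k\ge\varepsilon/(C\eta)^k=C^{-k}\eta^{n-k}$, as required.

Suppose $m>1$, and fix $j$ with $1\le j<m$. Some rival $i$ has $Q^i_j<a_i$, so $Q^i_j=Q^1_j$ by Lemma 2. Thus $R_j\ge G_j/2$ and $s^1_j\le t_j/2$. For $j=1$, this and (7) give $\eta\ge1/(2C)$.

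If $G_{j+1}>G_j$, the leader displays $t_{j+1}$. Then (2) and (3) imply

$$\frac{w_jt_j}{2G_j}\le d_{j+1}\sum_{l>j}\frac{w_l}{G_l}\le\frac{t_n}{G_{j+1}}.$$

So $G_j\ge G_{j+1}/(2C)$, and this also holds when $G_{j+1}=G_j$. Since $G_k\ge\varepsilon$ for $k\ge m$, every $k\ge1$ satisfies

$$G_k\ge(2C)^{-(n-k)}\eta^n\ge(2C)^{-n}\eta^{n-k}.\qquad∎$$

**Corollary 1 (When exposure becomes entirely aspirational).** *Hold prices and budgets fixed as in Theorem 2. Let $\alpha\to1$ along any sequence of market structures. For each $k\in\{1,\dots,n-1\}$, the feasible share $Q_k$ tends to zero if and only if $a_1\to1$. In every case, the effective weight of each class $k\ge1$ tends to one.*

*Proof.* The first claim follows from Theorem 2 and $|G_k-Q_k|\le1-\alpha$. For the second, $1-\alpha a_1\ge1-\alpha$ gives $(1-\alpha)/G_k\le(2C)^n(1-\alpha)^{k/n}$. ∎

A follower may thus be able to afford almost nothing she sees, while nearly all her choices come from imitation.

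## 5. A Single Influencer

Now let $N=1$ and drop the superscript. We allow any product line from Section 3 and any distribution of budgets. Let $D(t)=\Pr(b\ge t)$ be the demand curve, and assume $\pi=\max_{t\in T}tD(t)>0$. Write

$$L=\log\frac1{1-\alpha}.$$

### 5.1 Attainable spending

**Definition 2 (Price ladder).** A *ladder* is a nondecreasing function $P:(0,\bar c)\to T$ with $P(c)>c$ for all $c$. Its *cost* is $\int_0^{\bar c}dc/(P(c)-c)$. Its *spending schedule* assigns to budget $b$ the Lebesgue measure of $\{c:P(c)\le b\}$.

One can read $P(c)$ as the budget at which expected spending reaches $c$. The next lemma turns the choice rule into a single budget constraint for the influencer.

**Lemma 3 (Attainable schedules).** *A function $s$ arises from an exposure through (1) if and only if it is the spending schedule of a ladder of cost $L$. The exposure is then determined by*

$$G(b)=(1-\alpha)\exp\int_0^{s(b)}\frac{dc}{P(c)-c}. \tag{8}$$

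*Proof.* See Appendix A.1.

### 5.2 The optimal exposure

For $c,y\ge0$, define

$$\Pi(c,y)=\max_{t\in T}\,(t-c)_+\,(D(t)-y)_+.$$

This is the profit of an ordinary monopolist with unit cost $c$ when $y$ units have already been supplied. Let $A(\lambda)$ be the area of $\{(c,y)\in\mathbb R^2_+:\Pi(c,y)\ge\lambda\}$.

**Theorem 3 (Optimal exposure).** *A single influencer facing any demand curve with $\pi>0$ has a unique optimal exposure. Her payoff is*

$$V=\min_{\lambda>0}\,\{\lambda L+A(\lambda)\}. \tag{9}$$

*If $\lambda$ attains the minimum, the optimal exposure is given by (8) for the ladder with*

$$\Pi(\bar c,0)=\lambda,\qquad P(c)\in\operatorname*{arg\,max}_{t\in T,\ t>c}\Big\{D(t)-\frac{\lambda}{t-c}\Big\}. \tag{10}$$

*Proof.* *Step 1: Condition (10) defines a ladder.* The objective in (10) is upper semicontinuous and tends to $-\infty$ as $t\downarrow c$. Its maximum is therefore attained whenever $c<\max T$. Let $\phi_\lambda(c)$ be the positive part of this maximum, and set $\phi_\lambda(c)=0$ for $c\ge\max T$. For $y>0$, we have $\Pi(c,y)\ge\lambda$ exactly when $y\le\phi_\lambda(c)$. Hence

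$$A(\lambda)=\int_0^\infty\phi_\lambda(c)\,dc,$$

and $A$ is convex.

Let $\bar t=\sup\{t\in T:D(t)>0\}$. The function $\Pi(\cdot,0)$ decreases continuously and strictly from $\pi$ to $0$ on $[0,\bar t]$. For $\lambda\in(0,\pi)$, let $\bar c_\lambda$ solve $\Pi(\bar c_\lambda,0)=\lambda$. The maximum in (10) is positive for $c<\bar c_\lambda$ and negative for $c>\bar c_\lambda$.

Let $t$ and $t'$ be maximizers at $c$ and $c'$, where $c<c'$. If $t>t'$, both prices are admissible at both points. Adding the two optimality inequalities then gives

$$\frac{t-t'}{(t'-c')(t-c')}\le\frac{t-t'}{(t'-c)(t-c)},$$

which is false. So every selection $P_\lambda$ is nondecreasing, and the maximizer is unique for all but countably many $c$.

*Step 2: The minimizing $\lambda$ gives cost $L$.* Fix $\lambda\in(0,\pi)$. Take $c<\bar c_\lambda$ with a unique maximizer. By upper semicontinuity, maximizers at nearby multipliers converge to it. The envelope theorem then gives $\partial_\lambda\phi_\lambda(c)=-1/(P_\lambda(c)-c)$. For $c>\bar c_\lambda$, the derivative is zero.

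Only prices with $t-c\ge\lambda$ give a nonnegative objective, so the difference quotients are locally bounded, uniformly in $c$. By dominated convergence,

$$-A'(\lambda)=\int_0^{\bar c_\lambda}\frac{dc}{P_\lambda(c)-c}.$$

This cost is at least $\int_0^{\bar c_\lambda}dc/(\bar t-c)$, which diverges as $\lambda\downarrow0$. It is at most $\bar c_\lambda/\lambda$, which vanishes as $\lambda\uparrow\pi$. So the convex function in (9) attains its minimum, and every minimizer lies in $(0,\pi)$ and gives a ladder of cost $L$.

*Step 3: Verification.* Fix a minimizer $\lambda$. By Lemma 3 and Fubini's theorem, an exposure with ladder $P$ on $(0,\bar c)$ earns

$$\int_0^{\bar c}D(P(c))\,dc=\lambda L+\int_0^{\bar c}\Big[D(P(c))-\frac{\lambda}{P(c)-c}\Big]dc\le\lambda L+A(\lambda).$$

Equality holds exactly when $\bar c=\bar c_\lambda$ and $P=P_\lambda$ almost everywhere. That ladder is attainable by Step 2, and it determines the exposure by (8). ∎

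Under the regularity condition of Myerson (1981), the solution is explicit.

**Corollary 2 (Regular budgets).** *Let $T=(0,B]$. Let budgets have a positive, continuously differentiable density $f$ on $[0,B]$, and suppose $J(t)=t-D(t)/f(t)$ satisfies $J'>0$. Put $\sigma=\sqrt\lambda$, with $\lambda$ from Theorem 3. The optimal exposure is supported on an interval $[t_-,t_+]$ with*

$$t_-\sqrt{f(t_-)}=\sigma=\frac{D(t_+)}{\sqrt{f(t_+)}}.$$

*On this interval,*

$$s(b)=b-\frac{\sigma}{\sqrt{f(b)}},\qquad G(b)=(1-\alpha)\sqrt{\frac{f(b)}{f(t_-)}}\,\exp\Big(\frac1\sigma\int_{t_-}^b\sqrt f\Big).$$

*Proof.* See Appendix A.2.

**Example 2 (Uniform budgets).** Let $T=(0,1]$ and $f=1$. Then $A(\lambda)=(1-2\sqrt\lambda)_+^2/2$, so

$$\sigma=\frac1{L+2},\qquad V=\frac{L}{2(L+2)}.$$

The optimal exposure has density proportional to $e^{(L+2)t}$ on $[\sigma,1-\sigma]$. The median follower's feasible share is $\sqrt{1-\alpha}/(1+\sqrt{1-\alpha})$, which is below one half for every $\alpha$. At $\alpha=0.99$, she can afford one display in eleven. The influencer then earns about $0.35$, against about $0.25$ from the best single product.

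### 5.3 A square-root law

The limit as $\alpha\to1$ needs no regularity. It also applies to a brand that receives the revenue from unprompted purchases. Let $s_0(b)$ be expected spending under $p_0(\cdot\mid S_b)$. A brand earns $s(b)+(1-\alpha)s_0(b)/G(b)$ from a follower with budget $b$. The influencer's objective is the case $s_0=0$.

**Theorem 4 (Square-root law).** *Let $T=(0,B]$, and let budgets have any density $f$ on $[0,B]$. Fix a measurable $s_0$ with $0\le s_0(b)<b$ almost everywhere. Put $K(b)=\int_0^b\sqrt f$. As $\alpha\to1$, the supremum of the brand's payoff is*

$$\mathbb E[b]-\frac{K(B)^2+o(1)}{L}.$$

*Any exposures that come within $o(1/L)$ of the supremum satisfy*

$$G(b)=(1-\alpha)^{\,1-K(b)/K(B)+o(1)}\qquad\text{for each }b\in(0,B).$$

*Proof.* See Appendix A.3.

Every follower with $0<K(b)<K(B)$ thus has a feasible share tending to zero and an effective weight tending to one. The exponents do not depend on idiosyncratic preferences.

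## 6. Conclusion

When followers differ in their budgets, the renormalization in the AWLM lets an influencer use unaffordable displays to screen them. Competition limits this practice. On a finite product line with followers in every budget class, equilibrium is unique, and concentrating attention moves the feed upmarket. Under strong influence, feasible shares vanish only if one influencer holds almost all the attention.

The analysis takes prices and attention shares as given, and it assumes nested feasible sets and a common influence strength. We have not determined whether uniqueness survives when either of the last two assumptions is dropped.

## Appendix A. Proofs for Section 5

### A.1 Proof of Lemma 3

(⇒) Given an exposure $q$, define

$$\xi(\tau)=\min\{t:G(t)\ge(1-\alpha)e^\tau\},\qquad \tau\in(0,L].$$

This function is nondecreasing and takes values in $T$. We have $\xi(\tau)\le b$ exactly when $\tau\le\tau_b$, where $\tau_b=\log(G(b)/(1-\alpha))$. So $\alpha q$ is the image of the measure $(1-\alpha)e^\tau d\tau$ under $\xi$. By (1), $s(b)=\gamma(\tau_b)$, where

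$$\gamma(\tau)=e^{-\tau}\int_0^\tau\xi(v)e^v\,dv.$$

Monotonicity of $\xi$ gives $\xi-\gamma\ge e^{-\tau}\xi>0$. The function $\gamma$ is Lipschitz with $\gamma'=\xi-\gamma$ almost everywhere, so it is strictly increasing.

Thus $P=\xi\circ\gamma^{-1}$ is a ladder on $(0,\gamma(L))$, with spending schedule $\gamma(\tau_b)=s(b)$. A change of variables gives

$$\int_0^{\gamma(\tau)}\frac{dc}{P(c)-c}=\tau.$$

Taking $\tau=L$ gives the cost, and taking $\tau=\tau_b$ gives (8). A spending schedule determines its ladder almost everywhere, so (8) determines the exposure.

(⇐) Given a ladder of cost $L$, put $\tau(c)=\int_0^cdv/(P(v)-v)$. Let $\alpha q$ be the image under $P$ of the measure $(1-\alpha)e^{\tau(c)}\tau'(c)\,dc$. Its mass is $(1-\alpha)(e^L-1)=\alpha$, so $q$ is an exposure.

Let $z$ be the measure of $\{c:P(c)\le b\}$. Then $G(b)=(1-\alpha)e^{\tau(z)}$. Since $(ce^\tau)'=Pe^\tau\tau'$ almost everywhere, the numerator of (1) is $(1-\alpha)ze^{\tau(z)}$. Hence $s(b)=z$. ∎

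### A.2 Proof of Corollary 2

Put $\zeta=D/\sqrt f$. Since $J'=2+Df'/f^2$, we have $\zeta'=-\tfrac12\sqrt f\,J'<0$.

Because $J(0)<0<\bar c<B=J(B)$, we can define $t_+=J^{-1}(\bar c)<B$. This price maximizes $(t-\bar c)D(t)$, so $\lambda=\Pi(\bar c,0)=\zeta(t_+)^2$. It is also a maximizer in (10) at $c=\bar c$, with value zero. Step 1 of the proof of Theorem 3 now gives $P(c)\le t_+$ for $c<\bar c$.

The maximizer $P(c)$ is therefore interior. Its first-order condition is $\omega(P(c))=c$, where $\omega(t)=t-\sigma/\sqrt{f(t)}$. On $[0,t_+]$, the assumption $J'>0$ gives

$$\omega'=1+\frac{\sigma f'}{2f^{3/2}}>1-\frac\sigma\zeta\ge0.$$

Also $\omega(0)<0$ and $\omega(t_+)=J(t_+)=\bar c$. Let $t_-$ be the zero of $\omega$ in $(0,t_+)$. Then $P=\omega^{-1}$, so $s=\omega$ on $[t_-,t_+]$. Substituting $c=\omega(t)$ in (8) gives the exponent

$$\int_{t_-}^b\frac{\omega'(t)\sqrt{f(t)}}{\sigma}\,dt=\frac1\sigma\int_{t_-}^b\sqrt f+\frac12\log\frac{f(b)}{f(t_-)}.\qquad∎$$

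### A.3 Proof of Theorem 4

Write $K=K(B)$. The brand's payoff is $\mathbb E[b]-\int\ell f$, where the unspent budget is

$$\ell(b)=\frac{(1-\alpha)(b-s_0(b))+\alpha\int_0^bQ}{G(b)}\le\int_0^b\frac{G(t)}{G(b)}\,dt.$$

*Step 1: Upper bound on the loss.* Let $v$ be continuous and positive on $[0,B]$, with integral one. Choose the exposure with $G(b)=\exp(-L\int_b^Bv)$. Then

$$L\,\ell(b)\le\int_0^{Lb}\exp\Big(-L\int_{b-z/L}^bv\Big)\,dz.$$

The right side is at most $1/\min v$, and it tends to $1/v(b)$ for $b>0$. Hence $\limsup L\int\ell f\le\int f/v$.

Now take continuous $u_j\ge0$ converging to $\sqrt f$ in $L^1$ and almost everywhere. For $\delta>0$, let $v$ be proportional to $u_j+\delta$. As $j\to\infty$,

$$\int\frac fv\longrightarrow(K+B\delta)\int\frac{f}{\sqrt f+\delta}\le(K+B\delta)K.$$

Letting $\delta\downarrow0$ shows that the infimum of the loss is at most $(K^2+o(1))/L$.

*Step 2: Lower bound on any interval.* Fix an exposure and $\delta>0$. Put

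$$E_\delta=\{b:b-s_0(b)\ge\delta\},\qquad H(b)=(1-\alpha)\delta+\alpha\int_0^bQ.$$

Almost everywhere on $E_\delta$,

$$\frac1\ell\le\frac GH\le\frac1\delta+\frac{H'}H.$$

Let $x\ge0$ and $x+\delta\le y\le B$. Monotonicity of $Q$ gives $H(x+\delta)\ge\delta G(x)$ and $H(y)\le(\delta+B)G(y)$. Integrating the bound on $1/\ell$ and applying the Cauchy–Schwarz inequality, we obtain

$$\int_x^y\ell f\ge\frac{\big(\int_{E_\delta\cap[x+\delta,y]}\sqrt f\big)^2}{B/\delta+\log(1+B/\delta)+\log\big(G(y)/G(x)\big)}. \tag{11}$$

Take $x=0$ and $y=B$, so that the last logarithm equals $L$. Multiply by $L$, let $L\to\infty$, and then let $\delta\downarrow0$. This gives the matching lower bound $(K^2+o(1))/L$.

*Step 3: The exponents.* Consider exposures with $L\int\ell f\to K^2$, and fix $b\in(0,B)$. Pass to a subsequence along which $-\log G(b)/L\to\kappa\in[0,1]$. Apply (11) to $[0,b]$ and to $[b,B]$, add, and take the same limits. This gives

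$$K^2\ge\frac{K(b)^2}{1-\kappa}+\frac{(K-K(b))^2}{\kappa},$$

where $0/0$ is read as $0$ and a positive number divided by $0$ as $\infty$. By the Cauchy–Schwarz inequality, the right side is at least $K^2$, with equality only at $\kappa=1-K(b)/K$. Every subsequential limit therefore has this value. ∎
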